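# A SHARP TRADE-OFF BETWEEN PRIMAL AND DUAL GROWTH, AND THE PROXIMAL POINT ALGORITHM FOR SADDLE POINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a closed proper convex-concave function on a product of Hilbert spaces, and an open set of linear perturbations under which it has saddle points. If $1/p+1/q<1/2$, then for a dense subset of these perturbations the primal and dual objectives grow with orders $p$ and $q$ simultaneously. If $1/p+1/q>1/2$, this can fail for every perturbation. We construct a function on $\ell^2\times\ell^2$, with Lipschitz gradient and a unique saddle point under each perturbation, for which the diameters of the primal and dual $\varepsilon$-optimal sets always have product at least $\sqrt\varepsilon$. With an infinite-dimensional primal variable and a scalar dual variable, the dividing line for $q>2$ is $2/p+1/q=1$. Both examples can be realized as convex programs with linear equality constraints. It follows that Rockafellar's Lipschitz condition for linear convergence of the proximal point algorithm holds densely for all minimax problems on two given spaces if and only if both are finite-dimensional or one is trivial. In the first example, under every perturbation, the exact algorithm with bounded parameters fails to converge linearly from a dense set of starting points.

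## 1. Introduction

Let $H_1,H_2$ be real Hilbert spaces and $H=H_1\times H_2$. Let $L(x,y)$ be convex in $x\in H_1$, concave in $y\in H_2$, and closed and proper in the sense of [13]. Every finite continuous convex-concave function qualifies. The *tilt* of $L$ by $w=(v,u)\in H$ is

$$L_w(x,y)=L(x,y)-\langle v,x\rangle+\langle u,y\rangle. \tag{1.1}$$

Write $w\in T_L(z)$ when $z=(x,y)$ is a saddle point of $L_w$. The operator $T_L$ is maximal monotone [13]. We denote the interior of its range by $W$. The exact proximal point algorithm for $L_w$ is

$$z^{k+1}=(I+c_kT_L)^{-1}(z^k+c_kw),\qquad c_k>0. \tag{1.2}$$

We call $T_L^{-1}$ *Hölder continuous at $w$ with exponent $\alpha$* if $T_L^{-1}(w)$ is a single point $\bar z$ and, for some $C$,

$$\|z-\bar z\|\le C\|w'-w\|^\alpha\quad\text{whenever } z\in T_L^{-1}(w') \text{ and } w' \text{ is near } w. \tag{1.3}$$

The case $\alpha=1$ is the Lipschitz condition of Rockafellar [14]. He proved that it makes (1.2) converge linearly for nondecreasing $c_k$, and superlinearly if also $c_k\to\infty$, and he described this behavior as typical. Luque [8] removed the uniqueness requirement. Without some condition, the iterates need not even converge strongly (Güler [4]).

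To test whether the Lipschitz condition is typical, one lets $w$ vary. In finite dimensions it holds for almost every $w\in W$, by Mignot's differentiability theorem [9]; see also Spingarn and Rockafellar [16] for nonlinear programs. For minimization in Hilbert space it is equivalent to quadratic growth [14, Prop. 7]. It then holds for a dense set of tilts, by results of Fabian [3] and Borwein and Preiss [2]. Wang [17] has recently strengthened this to dense second-order Gâteaux differentiability of continuous convex functions on separable Hilbert space, a problem going back to Borwein and Noll [1].

These results for minimization come from variational principles in which one function is minimized. For saddle functions, the theory of monotone operators gives continuity of $T_L^{-1}$ at generic points of $W$ [5], but no modulus. The last paragraph of [14] points out that its characterization by growth has no evident minimax counterpart.

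We work with the primal and dual objectives

$$f_w(x)=\sup_y L_w(x,y),\qquad g_w(y)=\inf_x L_w(x,y),$$

and with the diameters

$$d_1(w,\varepsilon)=\operatorname{diam}\{f_w\le\min f_w+\varepsilon\},\qquad d_2(w,\varepsilon)=\operatorname{diam}\{g_w\ge\max g_w-\varepsilon\}.$$

For $1<p<\infty$, we say that $f_w$ has *growth of order $p$* if $d_1(w,\varepsilon)=O(\varepsilon^{1/p})$ as $\varepsilon\downarrow0$. By convexity, this means that $f_w(x)\ge\min f_w+c\|x-\bar x\|^p$ near a unique minimizer $\bar x$, for some $c>0$. Growth of $g_w$ is defined in the same way by $d_2$.

Each objective separately has quadratic growth for a dense set of tilts. The question is what can be had for both at once. We show that orders $p$ and $q$ occur together on a dense subset of $W$ whenever $1/p+1/q<1/2$ (Theorem 1). The main result is that this line cannot be crossed. There is an $L$ on $\ell^2\times\ell^2$ with Lipschitz gradient such that

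$$d_1(w,\varepsilon)\,d_2(w,\varepsilon)\ge\sqrt\varepsilon\qquad\text{for all } w\in H,\ \varepsilon>0 \tag{1.4}$$

(Theorem 2). In particular, any tilt that gives this primal problem quadratic growth makes the dual problem ill-posed.

A scalar dual variable is already enough to rule out the Lipschitz condition at every tilt. In that case the inequality which can be forced is

$$d_1(w,\varepsilon)^2\,d_2(w,\varepsilon)\ge\varepsilon/4, \tag{1.5}$$

and its exponents are again exact (Theorems 1 and 3). Both examples are transferred to linearly constrained convex programs in §5. Consequences for (1.2) are drawn in §6, where the cases we leave undecided are also listed.

Some ingredients are classical. Touching a convex function by a paraboloid, as in §3, is the device behind [2], [3]. The extension formula in Proposition 5 is of Hopf–Lax type, and the argument exploits the failure of two such operations to commute; compare the multitime equations of [7]. The construction in Proposition 6 is modeled on Poulsen's simplex [11].

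## 2. Growth and continuity of the saddle point

For $w\in W$ the saddle value of $L_w$ is finite, because $L$ is proper. Define the *value function* $K$ by $K(w)=-\min f_w=-\max g_w$. As long as the arguments lie in $W$, we have

$$K(v+h,u)=\sup_x\{\langle h,x\rangle-f_w(x)\},\qquad K(v,u+k)=\inf_y\{-\langle k,y\rangle-g_w(y)\}. \tag{2.1}$$

Thus $K$ is convex-concave, and every $(\bar x,\bar y)\in T_L^{-1}(w)$ satisfies

$$K(v+h,u)\ge K(w)+\langle h,\bar x\rangle,\qquad K(v,u+k)\le K(w)-\langle k,\bar y\rangle. \tag{2.2}$$

A maximal monotone operator is locally bounded on the interior of its domain [12]. Hence (2.2) shows that $K$ is locally Lipschitz on $W$.

Fix $w$ and $(\bar x,\bar y)$, and set

$$R(h,k)=K(v+h,u+k)-K(w)-\langle h,\bar x\rangle+\langle k,\bar y\rangle,$$

$$\omega_1(a)=\sup_{\|h\|\le a}R(h,0),\qquad \omega_2(b)=\sup_{\|k\|\le b}\,(-R(0,k)).$$

Here $a,b>0$ are restricted so that the arguments of $K$ stay in $W$.

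**Proposition 1.** *The following statements hold, as do their analogues for $g_w,d_2,\omega_2$.*

(a) $d_1(w,\varepsilon)\le 2(\varepsilon+\omega_1(a))/a$.

(b) *If $a\,d_1(w,\varepsilon)\le\varepsilon$, then $\omega_1(a)\le\varepsilon$.*

(c) *$f_w$ has growth of order $p$ if and only if $\omega_1(a)=O(a^{p/(p-1)})$.*

*Proof.* Let $\eta(x)=f_w(x)-\min f_w$. By (2.1),

$$\omega_1(a)=\sup_x\{a\|x-\bar x\|-\eta(x)\},$$

which gives (a).

Assume the hypothesis of (b). If $\eta(x)\le\varepsilon$, then $a\|x-\bar x\|\le\varepsilon$. If $\varepsilon<\eta(x)<\infty$, then $\bar x+(\varepsilon/\eta(x))(x-\bar x)$ is $\varepsilon$-optimal, so $a\|x-\bar x\|\le\eta(x)$. This proves (b).

For (c), use (a) and (b) with $\varepsilon$ a suitable constant multiple of $a^{p/(p-1)}$. ∎

The next result is a minimax counterpart of [14, Prop. 7].

**Proposition 2.** *Let $w\in W$ and $0<\alpha\le1$. If $T_L^{-1}$ is Hölder continuous at $w$ with exponent $\alpha$, then $f_w$ and $g_w$ both have growth of order $1+1/\alpha$. The converse holds if $\alpha<1$.*

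*Proof.* For $(x',y')\in T_L^{-1}(v+h,u)$, (2.2) gives $R(h,0)\le\langle h,x'-\bar x\rangle$. So (1.3) implies $\omega_1(a)=O(a^{1+\alpha})$, and likewise for $\omega_2$. Proposition 1(c) gives the first assertion.

For the converse, $|R(h,0)|$ and $|R(0,k)|$ are at most $Cr^{1+\alpha}$ when $\|h\|,\|k\|\le r$ and $r$ is small. Let $m(r)$ be the supremum of $|R|$ on this set.

If $\phi$ is convex or concave and $|\phi|\le m$ on a ball centered at $0$, then $|\phi|\le\frac12m+\frac32|\phi(0)|$ on the concentric ball of half the radius. Applying this once in each variable yields

$$m(r/2)\le\tfrac14m(r)+3Cr^{1+\alpha}.$$

Since $2^{1+\alpha}<4$, it follows that $m(r)=O(r^{1+\alpha})$.

Now let $\|w'-w\|\le r$ and $(x',y')\in T_L^{-1}(w')$. By (2.2) at $w'$, both $r\|x'-\bar x\|$ and $r\|y'-\bar y\|$ are at most $2m(2r)$. This proves (1.3), including uniqueness at $w$. ∎

The examples will be specified through their value functions.

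**Proposition 3.** *Let $K_*$ be a finite convex-concave function on $H$ that is Lipschitz on bounded sets, and let*

$$K(v,u)=K_*(v,u)+\tfrac12\|v\|^2-\tfrac12\|u\|^2.$$

*Then $K$ is the value function of a finite convex-concave $L$ with Lipschitz gradient. Moreover $T_L^{-1}=T_K$ and $W=H$.*

*Proof.* We have $T_K=I+T_{K_*}$. By Minty's theorem [10], $T_K^{-1}$ is single-valued and nonexpansive on all of $H$.

Let $L$ be the value function of $K$. It is finite, continuous and convex-concave, and (2.2) gives $T_K^{-1}\subset T_L$. Equality follows from maximality. The partial subgradients of $L$ are thus single-valued and Lipschitz, so $L$ has a Lipschitz gradient.

Continuity of $K$ makes each $T_K(w)$ nonempty, whence $W=H$. Finally, $z\in T_K(w)$ implies $L(z)=\langle v,x\rangle-\langle u,y\rangle-K(w)$, that is, $L_w(z)=-K(w)$. ∎

## 3. Growth at a dense set of tilts

A *box* with radii $(a,b)$ is a product $Q\subset W$ of closed balls with these radii. The concentric box with half the radii is written $\frac12Q$. We call $Q$ *$\lambda$-flat* if $|K-\Lambda|\le\lambda$ on $Q$ for some continuous function $\Lambda(v,u)$ that is affine in each variable separately. For such a box,

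$$d_1(w,\lambda)\le12\lambda/a,\qquad d_2(w,\lambda)\le12\lambda/b\qquad\text{for all } w\in\tfrac12Q. \tag{3.1}$$

Indeed, let $x$ be $\lambda$-optimal for $f_w$, and let $x^*$ be the gradient of $\Lambda(\cdot,u)$. For $\|h\|\le a/2$, (2.1) gives

$$\langle h,x\rangle\le K(v+h,u)-K(w)+\lambda\le\langle h,x^*\rangle+3\lambda.$$

Hence $\|x-x^*\|\le6\lambda/a$. The dual estimate is symmetric.

Call $(\alpha,\beta)\in[0,\frac12]^2$ *attainable* if there are $C\ge1$ and $\tau_0>0$ with the following property. Whenever $0<\tau\le\tau_0$ and $Q$ is a $\lambda$-flat box with radii $(a,b)$, the box $\frac12Q$ contains a $C\tau\lambda$-flat box with radii $(\tau^{1-\alpha}a,\tau^{1-\beta}b)$.

**Proposition 4.** *The attainable pairs form a convex set containing $(\frac12,0)$ and $(0,\frac12)$. If $\dim H_2=1$, this set also contains $(\frac14,\frac12)$.*

*Proof.* Convexity follows by performing two reductions in succession, with parameters $\tau^\theta$ and $\tau^{1-\theta}$.

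For the other claims, subtract $\Lambda$, translate and rescale. We may then assume that $Q$ is the product of the unit balls, and that $K$ is convex-concave with $|K|\le1$ on $Q$.

Let $\phi$ be convex with $|\phi|\le1$ on the unit ball, and let $0<\rho\le\frac14$. Choose $v^*$ maximizing $\phi(v)-48\|v\|^2$ over the ball to within $\rho^2$. Comparison with $v=0$ gives $\|v^*\|\le\frac14$. We claim that

$$|\phi(v^*+h)-\phi(v^*)-96\langle v^*,h\rangle|\le49\rho^2\qquad\text{for }\|h\|\le\rho. \tag{3.2}$$

The upper estimate comes from the choice of $v^*$. The lower one follows from the upper estimate at $-h$ and convexity.

Apply (3.2) to $\phi=K(\cdot,0)$. Concavity and $|K|\le1$ imply $|K(v,u)-K(v,0)|\le2\|u\|$. Hence the box centered at $(v^*,0)$ with radii $(\rho,\rho^2)$ is $51\rho^2$-flat, and it lies in $\frac12Q$. Taking $\tau=\rho^2$ shows that $(\frac12,0)$ is attainable. So is $(0,\frac12)$, by symmetry.

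Suppose now that $H_2=\mathbb R$, and let $0<\delta\le\frac14$. Put $n=\lfloor1/(4\delta)\rfloor$, $N=2n+1$ and $u_i=i\delta$. Then $1/(4\delta)\le N\le1/\delta$.

Apply (3.2), with $\rho=\delta^{3/2}$, to the mean of the functions $K(\cdot,u_i)$, $|i|\le n$. Second differences of convex functions are nonnegative, so for each such $i$,

$$K(v^*+h,u_i)+K(v^*-h,u_i)-2K(v^*,u_i)\le98N\delta^3\le98\delta^2\qquad(\|h\|\le\delta^{3/2}). \tag{3.3}$$

The function $K(v^*,\cdot)$ is concave, and it is $4$-Lipschitz on $[-\frac12,\frac12]$. The nonnegative numbers

$$\Delta_i=2K(v^*,u_i)-K(v^*,u_{i-1})-K(v^*,u_{i+1}),\qquad |i|\le n,$$

therefore have a telescoping sum of at most $8\delta$. Fix $i$ with $\Delta_i\le32\delta^2$.

Take affine minorants of $K(\cdot,u_{i-1})$ and $K(\cdot,u_{i+1})$ that are exact at $v^*$, and let $\Lambda$ interpolate between them linearly in $u$. By concavity, $G=K-\Lambda$ is nonnegative for $u_{i-1}\le u\le u_{i+1}$. Also $G(v^*,u_i)=\Delta_i/2$. Thus (3.3) gives $G(v^*+h,u_i)\le130\delta^2$ for $\|h\|\le\delta^{3/2}$.

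A nonnegative concave function on an interval is at most twice its value at the midpoint. Consequently the box centered at $(v^*,u_i)$ with radii $(\delta^{3/2},\delta)$ is $260\delta^2$-flat. It lies in $\frac12Q$, and we take $\tau=\delta^2$. ∎

**Theorem 1.** *Let $1<p,q<\infty$, and assume one of the following:*

(a) $1/p+1/q<1/2$;

(b) *$\dim H_2=1$, $q>2$ and $2/p+1/q<1$.*

*Then for a dense set of $w\in W$, the function $f_w$ has growth of order $p$ and $g_w$ has growth of order $q$.*

*Proof.* Proposition 4 provides an attainable pair with $\alpha>1/p$ and $\beta>1/q$. Fix $\tau<1$ so small that $\tau\le\tau_0$, $C\tau^\alpha\le\tau^{1/p}$ and $C\tau^\beta\le\tau^{1/q}$.

Any nonempty open subset of $W$ contains a box $Q_0$ on which $K$ is bounded, say by $\lambda_0>0$. Repeated reduction yields $\lambda_j$-flat boxes $Q_j$ with radii $(a_j,b_j)$ such that $Q_{j+1}\subset\frac12Q_j$ and

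$$\lambda_j=(C\tau)^j\lambda_0,\qquad \lambda_j/a_j\le\tau^{j/p}\lambda_0/a_0,\qquad \lambda_j/b_j\le\tau^{j/q}\lambda_0/b_0.$$

These boxes have a common point $w$. Since $\lambda_j\ge\tau^j\lambda_0$, (3.1) gives

$$d_1(w,\tau^j\lambda_0)=O(\tau^{j/p}),\qquad d_2(w,\tau^j\lambda_0)=O(\tau^{j/q}).$$

The conclusion follows because $d_1$ and $d_2$ are nondecreasing in $\varepsilon$. ∎

*Remark 1.* A single reduction with the pair $(\frac12,0)$ shows that, for each nonempty open $U\subset W$,

$$\inf_{w\in U}d_1d_2=O(\sqrt\varepsilon),\qquad \inf_{w\in U}d_1^2d_2=O(\varepsilon).$$

Only the constants in (1.4) and (1.5) could therefore be improved as $\varepsilon\downarrow0$.

## 4. Counterexamples

Let $e_0,e_1,\dots$ be the standard basis of $\ell^2$, and let $E_n$ be the span of $e_0,\dots,e_n$. Write $v=v_0e_0+\hat v$ with $\hat v\perp e_0$.

In the first construction, each partial gradient is confined to a paraboloid whose height depends on the other variable. The two restrictions are arranged so that they cannot both be tight near the same point. Any room that remains is then used to create a corner in a new coordinate.

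**Proposition 5.** *There is a finite convex-concave function $K$ on $\ell^2\times\ell^2$, Lipschitz on bounded sets, such that for all $v,u\in\ell^2$ and $a,b>0$,*

$$\liminf_{n\to\infty}\,[K(v+ae_n,u)-K(v,u+be_n)]\ge2(ab)^{2/3}. \tag{4.1}$$

*Proof.* On the convex cone $\Gamma=\{h:h_0>0\}\cup\{0\}$, define $\psi(h)=\|\hat h\|^2/(2h_0)$, with $\psi(0)=0$. This function is convex and positively homogeneous, hence subadditive.

Call a finite convex-concave function $K$ on $E_m\times E_n$ *admissible* if it is even in $\hat v$, even in $\hat u$, and satisfies

$$K(v+h,u)\le K(v,u)+\psi(h)+h_0u_0\qquad(h\in\Gamma\cap E_m), \tag{4.2}$$

$$K(v,u+k)\ge K(v,u)-\psi(k)-k_0v_0\qquad(k\in\Gamma\cap E_n). \tag{4.3}$$

Admissibility is preserved on passing from $K(v,u)$ to $-K(u,v)$.

On $E_0\times E_0=\mathbb R^2$, the function $K_0(s,t)=(s-t)\min\{s,t\}$ is admissible. Indeed, $K_0(s,t)=-K_0(t,s)$, and $\partial K_0/\partial s=\min\{t,2s-t\}$ is nondecreasing in $s$ and at most $t$.

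Given an admissible $K$ on $E_m\times E_n$, define on $E_{m+1}\times E_n$

$$K'(v,u)=\inf\{K(v-h,u)+\psi(h)+h_0u_0:\ h\in\Gamma,\ v-h\in E_m\}. \tag{4.4}$$

We check that $K'$ is an admissible extension of $K$. Let $\pi$ be the orthogonal projection onto $E_m$. Since $\psi(\pi h)\le\psi(h)$, (4.2) bounds every term in (4.4) below by $K(\pi v,u)$. Feasible $h$ exist, and $h=0$ is feasible when $v\in E_m$. So $K'$ is finite and extends $K$.

The function $K'$ is convex in $v$, being a partial infimum of a jointly convex function. It is concave in $u$, being an infimum of concave functions. Evenness is inherited, and (4.2) follows from the subadditivity of $\psi$. For each feasible $h$, (4.3) gives

$$K(v-h,u+k)+h_0(u_0+k_0)\ge K(v-h,u)+h_0u_0-\psi(k)-k_0v_0+2h_0k_0.$$

As $h_0k_0\ge0$, taking infima proves (4.3) for $K'$.

There is a symmetric extension in the variable $u$. Starting from $K_0$, apply the two extensions alternately:

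$$E_0\times E_0\subset E_1\times E_0\subset E_1\times E_1\subset E_2\times E_1\subset\cdots.$$

This defines $K$ on all pairs of finitely supported vectors. By (4.2), followed by evenness and concavity in $\hat u$,

$$K(v,u)\le K((v_0-1)e_0,u)+\tfrac12\|\hat v\|^2+u_0\le K_0(v_0-1,u_0)+\tfrac12\|\hat v\|^2+u_0.$$

A symmetric lower bound holds. Thus $K$ is bounded on bounded sets and, being convex-concave, Lipschitz on them. Extend it by continuity to $\ell^2\times\ell^2$.

Let $v,u\in E_{n-1}$. By construction,

$$K(v+ae_n,u)=\inf_h\Big\{K(v-h,u)+\psi(h)+h_0u_0+\frac{a^2}{2h_0}\Big\},$$

$$K(v,u+be_n)=\sup_k\Big\{K(v,u-k)-\psi(k)-k_0v_0-\frac{b^2}{2k_0}\Big\},$$

where $h,k$ range over the vectors of $E_{n-1}$ with $h_0,k_0>0$. Apply (4.2) and (4.3) at the point $(v-h,u-k)$:

$$K(v,u-k)\le K(v-h,u-k)+\psi(h)+h_0(u_0-k_0),$$

$$K(v-h,u)\ge K(v-h,u-k)-\psi(k)-k_0(v_0-h_0).$$

Subtracting, and using the inequality of arithmetic and geometric means, we obtain

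$$K(v+ae_n,u)-K(v,u+be_n)\ge\inf_{h_0,k_0>0}\Big\{2h_0k_0+\frac{a^2}{2h_0}+\frac{b^2}{2k_0}\Big\}=3\Big(\frac{a^2b^2}{2}\Big)^{1/3}.$$

The last quantity exceeds $2(ab)^{2/3}$. This proves (4.1) for finitely supported $v,u$. The general case follows by approximation, since $K$ is Lipschitz on bounded sets. ∎

**Theorem 2.** *There is a finite convex-concave $L$ on $\ell^2\times\ell^2$, with Lipschitz gradient, such that every tilt $L_w$ has exactly one saddle point and*

$$d_1(w,\varepsilon)\,d_2(w,\varepsilon)\ge\sqrt\varepsilon\qquad\text{for all } w \text{ and all }\varepsilon>0.$$

*In particular, if $1/p+1/q>1/2$, no tilt gives $f_w$ and $g_w$ growth of orders $p$ and $q$. At no point is $T_L^{-1}$ Hölder continuous with an exponent above $1/3$.*

*Proof.* Average the function of Proposition 5 over random translations of $(v,u)$ with independent coordinates, the $i$th coordinate of each variable being uniform on $[-2^{-i},2^{-i}]$. The average $\tilde K$ is convex-concave and Lipschitz on bounded sets. It satisfies (4.1) by Fatou's lemma. All its coordinate partial derivatives exist everywhere, so $T_{\tilde K}$ is single-valued.

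For later use in §6, we take countably many copies. Identify $H$ with the Hilbert sum of copies of $\ell^2\times\ell^2$, indexed by $j\ge1$, and let $\Pi_j$ be the projection onto the $j$th block. Apply Proposition 3 to

$$K_*(w)=\sum_{j\ge1}j^{-2}\tilde K(\Pi_jw).$$

For the resulting $L$ and its value function $K$, the operator $T_L^{-1}=T_K$ is single-valued and acts on each block separately. If $e_n^j$ denotes $e_n$ in block $j$, then

$$\liminf_{n\to\infty}\,[K(v+ae^j_n,u)-K(v,u+be^j_n)]\ge2j^{-2}(ab)^{2/3}. \tag{4.5}$$

The two quadratic terms contribute a nonnegative amount to this limit.

Take $j=1$. Since $e_n^1$ tends weakly to zero, we obtain at every $w$

$$\omega_1(a)+\omega_2(b)\ge2(ab)^{2/3}\qquad(a,b>0). \tag{4.6}$$

Both diameters are finite by Proposition 1(a). Let $r_i>d_i(w,\varepsilon)$, and put $a=\varepsilon/r_1$ and $b=\varepsilon/r_2$. Proposition 1(b) and (4.6) give

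$$2\varepsilon\ge2\big(\varepsilon^2/(r_1r_2)\big)^{2/3},$$

that is, $r_1r_2\ge\sqrt\varepsilon$. This proves the inequality and the assertion about growth. The last assertion follows from Proposition 2. ∎

*Remark 2.* The function $K$ just constructed has no second-order Gâteaux expansion at any point. Otherwise, at some $w$, the sets

$$\{h:\ K(v+th,u)+K(v-th,u)-2K(w)\le mt^2\ \text{ for }0<t\le1\},\qquad m=1,2,\dots,$$

would cover $H_1$. They are closed, convex and symmetric, so by Baire's theorem one of them would contain a ball about $0$. Then $\omega_1(a)=O(a^2)$, and similarly $\omega_2(b)=O(b^2)$, contrary to (4.6). Thus the Hilbert space Alexandrov theorem of [17] does not extend from convex functions to saddle functions.

We turn to a scalar dual variable.

**Proposition 6.** *There is a finite convex-concave function $K$ on $\ell^2\times\mathbb R$, Lipschitz on bounded sets, such that for all $v,u$ and $a,b>0$,*

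$$\limsup_{n\to\infty}K(v+ae_n,u)-\tfrac12[K(v,u+b)+K(v,u-b)]\ge a\sqrt b. \tag{4.7}$$

*Proof.* For $\xi=(x,u)$ and $\xi'=(x',u')$ in $\ell^2\times\mathbb R$, put

$$B(\xi,\xi')=x_0+x_0'+\langle\hat x,\hat x'\rangle+|u-u'|,\qquad \sigma(\xi)=-B(\xi,\xi).$$

Call a set *compatible* if $B\le0$ for all pairs of its points, equal pairs included. Since $B$ is convex in each argument, the convex hull of a compatible set is compatible.

The convex set $C_0=\{(x_0e_0,u):x_0\le-|u|\}$ is compatible. Given a compatible convex set $C_{n-1}\subset E_{n-1}\times\mathbb R$, select $\xi^n\in C_{n-1}$ and put

$$\zeta^n=\xi^n+\sqrt{\sigma(\xi^n)}\,(e_n,0),\qquad C_n=\operatorname{conv}(C_{n-1}\cup\{\zeta^n\}).$$

Then $B(\zeta^n,\xi)=B(\xi^n,\xi)\le0$ for $\xi\in C_{n-1}$, and $B(\zeta^n,\zeta^n)=0$. So $C_n$ is compatible.

Whenever a set $C_m$ has been formed, fix a countable dense subset of it. By a diagonal enumeration, arrange that each point of each such subset is selected infinitely often. Let $C=\bigcup_nC_n$ and

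$$K(v,u)=\sup\{\langle v,x\rangle-\tfrac12x_0^2:\ (x,u)\in C\}.$$

This function is convex-concave. It is bounded above on bounded sets because $\|\hat x\|^2\le-2x_0$ on $C$. It is bounded below on them because $(-|u|e_0,u)\in C$. Hence it is Lipschitz on bounded sets.

Fix $v$ and $a$. The function $G(u)=\limsup_nK(v+ae_n,u)$ is continuous. If $\xi=(x,u)$ is selected infinitely often, testing with the corresponding points $\zeta^n$ gives

$$G(u)\ge\langle v,x\rangle-\tfrac12x_0^2+a\sqrt{\sigma(\xi)}. \tag{4.8}$$

By density and continuity, (4.8) holds for all $\xi\in C$.

Now take any $(x^\pm,u\pm b)\in C$, and let $\xi$ be their midpoint. Averaging the four compatibility inequalities between these two points gives $\sigma(\xi)\ge b$. Insert this in (4.8), use the concavity of $\langle v,x\rangle-\frac12x_0^2$, and take suprema over $x^\pm$. The result is (4.7). ∎

**Theorem 3.** *There is a finite convex-concave $L$ on $\ell^2\times\mathbb R$, with Lipschitz gradient, such that every tilt has a saddle point and*

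$$d_1(w,\varepsilon)^2\,d_2(w,\varepsilon)\ge\varepsilon/4\qquad\text{for all } w \text{ and all }\varepsilon>0.$$

*In particular, if $2/p+1/q>1$, no tilt gives $f_w$ and $g_w$ growth of orders $p$ and $q$. At no point is $T_L^{-1}$ Hölder continuous with an exponent above $1/2$.*

*Proof.* Apply Proposition 3 to the function of Proposition 6. The added quadratic terms preserve (4.7). Therefore $\omega_1(a)+\omega_2(b)\ge a\sqrt b$ at every $w$.

For $r_i>d_i(w,\varepsilon)$, Proposition 1(b) gives $2\varepsilon\ge(\varepsilon/r_1)(\varepsilon/r_2)^{1/2}$, or $r_1^2r_2\ge\varepsilon/4$. The remaining assertions follow as in Theorem 2. ∎

The restriction on $q$ in Theorem 1(b) is also needed: for $L=\frac12\|x\|^2-\frac12y^2$, no tilt gives dual growth of order $q<2$.

**Corollary.** *For given $H_1,H_2$, the following are equivalent.*

(a) *For every closed proper convex-concave $L$, the operator $T_L^{-1}$ is Lipschitz continuous at a dense set of points of $W$.*

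(b) *Both spaces are finite-dimensional, or one of them is $\{0\}$.*

*Proof.* In finite dimensions, a maximal monotone operator is differentiable at almost every interior point of its domain [9]. Differentiability implies the Lipschitz condition [14, Prop. 4].

If $H_2=\{0\}$, then $K$ is a continuous convex function on $W$. Such a function satisfies $\omega_1(a)=O(a^2)$ at a dense set of points [2], [3], and [14, Prop. 7] applies. The case $H_1=\{0\}$ is symmetric.

If (b) fails, we may assume by symmetry that $H_1$ contains $\ell^2$ and $H_2$ contains $\mathbb R$. Extend the function of Theorem 3 by adding $\frac12\|x'\|^2-\frac12\|y'\|^2$ on the orthogonal complements. Then $W=H$ and (1.5) still holds. By Proposition 2, the Lipschitz condition fails everywhere. ∎

## 5. Application to convex programming

Let $\varphi$ be a finite continuous convex function on a Hilbert space, and let $A$ be a bounded linear operator. Consider the programs

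$$\text{minimize }\ \varphi(\xi)-\langle\eta,\xi\rangle\quad\text{subject to }\ A\xi=u. \tag{5.1}$$

Their Lagrangians are the tilts of $\mathcal L(\xi,y)=\varphi(\xi)-\langle y,A\xi\rangle$ by $(\eta,u)$. Theorem 1 therefore applies to them. The diameters $d_1,d_2$ now refer to the feasible $\varepsilon$-optimal points and the $\varepsilon$-optimal multipliers. The special form of $\mathcal L$ does not improve the thresholds.

**Theorem 4.** (a) *There are $\varphi$ and a surjective $A:\ell^2\to\ell^2$ such that, for every $(\eta,u)$, program (5.1) has a unique solution and a unique multiplier, and (1.4) holds.*

(b) *There are $\varphi$ and a nonzero $A:\ell^2\to\mathbb R$ such that, for every $(\eta,u)$, program (5.1) has a solution and a multiplier, and (1.5) holds.*

*Proof.* Take $L$ from Theorem 2 for (a) and from Theorem 3 for (b). For $\xi=(x,x')\in H_1\times H_2$, put

$$\varphi(x,x')=\sup_y\{L(x,y)+\langle x',y\rangle\},\qquad A\xi=x'.$$

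The function $\varphi$ is convex and lower semicontinuous. By (2.1) and biconjugation, $\varphi(\cdot,x')$ is the conjugate of the strongly convex function $K(\cdot,x')$. Thus $\varphi$ is finite, and hence continuous. Biconjugation also gives

$$\inf_{x'}\{\varphi(x,x')-\langle x',y\rangle\}=L(x,y).$$

Let $\eta=(v,v')$ and $w=(v,u)$. At a feasible point $(x,u)$, the objective of (5.1) equals $f_w(x)-\langle v',u\rangle$. The dual objective equals $g_w(y+v')-\langle v',u\rangle$. There is consequently no duality gap, and the optimal and $\varepsilon$-optimal sets are translates of those for $L_w$. ∎

The proximal method of multipliers [15] is the algorithm (1.2) for $\mathcal L$. By Proposition 2, its Lipschitz hypothesis can fail for every linear cost and every right-hand side, even when there is just one scalar constraint.

## 6. Application to the rate of convergence

For the parameters in (1.2), put

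$$S_k=\sum_{i<k}c_i^2,\qquad s_k=2+\sum_{i<k}c_i.$$

**Theorem 5.** (a) *Let $L$ be any closed proper convex-concave function, and let $0<\gamma<1/2$. For a dense set of $w\in W$, the saddle point $\bar z$ of $L_w$ is unique and has the following property. Every sequence (1.2) with $\sup_{k\ge1}S_{k+1}/S_k<\infty$ satisfies*

$$\|z^k-\bar z\|=O(S_k^{-\gamma/2}).$$

(b) *Let $L$ be the function constructed in Theorem 2. For every $w$, with saddle point $\bar z$, there is a dense set of starting points with the following property. For some $\kappa>0$ depending on the starting point, and for every choice of the $c_k$,*

$$\|z^k-\bar z\|\ge\kappa\,s_k^{-1/2}(\log s_k)^{-3}\qquad\text{for all }k. \tag{6.1}$$

*Proof.* In both parts put $w^{k+1}=w+(z^k-z^{k+1})/c_k$, so that $w^{k+1}\in T_L(z^{k+1})$.

(a) Apply Theorem 1 with $p=q=2+1/\gamma$. By Proposition 2, (1.3) holds on a dense set with $\alpha=\gamma/(1+\gamma)$. The remaining argument is the usual one for Hölder error bounds; compare [6].

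Let $D_k=\|z^k-\bar z\|^2$. By [14, Prop. 1(c)],

$$D_{k+1}+c_k^2\|w^{k+1}-w\|^2\le D_k.$$

Since $D_k\le D_0$, we can enlarge the constant in (1.3) so that it applies to all pairs $(z^{k+1},w^{k+1})$. For some $\mu>0$ we then have

$$D_{k+1}\big(1+\mu c_k^2D_{k+1}^{1/\gamma}\big)\le D_k.$$

Choose $M\ge D_1S_1^\gamma$ with $\mu M^{1/\gamma}\ge\sup_{k\ge1}S_{k+1}/S_k$. If $D_{k+1}>MS_{k+1}^{-\gamma}$ for some $k\ge1$, then

$$D_k>MS_{k+1}^{-\gamma}(1+c_k^2/S_k)\ge MS_k^{-\gamma}.$$

By induction, $D_k\le MS_k^{-\gamma}$ for all $k\ge1$.

(b) Fix a block $j$ and a number $a>0$. Let $(x',y')$ be the saddle point for the tilt $w+(ae_n^j,ae_n^j)$. By (2.2) at that tilt,

$$a\langle x'+y',e_n^j\rangle\ge K(v+ae_n^j,u)-K(v,u+ae_n^j).$$

In view of (4.5), for large $n$ the $j$th block of $(x',y')-\bar z$ has norm at least $j^{-2}a^{1/3}$.

Choose such an index $n_j$ for $a=a_j=j^{-3}8^{-j}$, and put

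$$w^0=w+\sum_{j\ge1}a_j(e^j_{n_j},e^j_{n_j}),\qquad z^0=T_L^{-1}(w^0).$$

Because $T_L^{-1}$ acts on each block separately,

$$\|\Pi_j(z^0-\bar z)\|\ge j^{-3}2^{-j},\qquad \|\Pi_j(w^0-w)\|=\sqrt2\,a_j.$$

Monotonicity in block $j$ gives

$$0\le\langle\Pi_j(z^k-z^{k+1}),\Pi_j(w^k-w^{k+1})\rangle=c_k\langle\Pi_j(w^{k+1}-w),\Pi_j(w^k-w^{k+1})\rangle.$$

Hence $\|\Pi_j(w^k-w)\|$ is nonincreasing in $k$, and $\|\Pi_j(z^k-z^0)\|\le\sqrt2\,a_js_k$. Whenever $4^{j-1}\ge s_k$, it follows that

$$\|z^k-\bar z\|\ge j^{-3}2^{-j}\big(1-\tfrac{\sqrt2}{4}\big). \tag{6.2}$$

Taking the least such $j$ proves (6.1) for this $z^0$.

The blocks evolve independently. If finitely many blocks of $z^0$ are changed, (6.2) remains valid for all the other $j$, and (6.1) holds with a different $\kappa$. The starting points obtained in this way are dense. ∎

*Remark 3.* In part (b), for every tilt, bounded or polynomially increasing parameters do not give linear convergence. For $c_k=2^k$, the upper bound in (a) is $O(c_k^{-\gamma})$ for each $\gamma<1/2$, while (6.1) is of order $c_k^{-1/2}k^{-3}$. Thus $1/2$ is the exact critical exponent for that schedule, and $c_k\to\infty$ need not produce superlinear convergence.

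*Remark 4.* Three questions are not answered here.

1. We do not decide the boundary cases of Theorem 1, such as $1/p+1/q=1/2$.
2. When $H_1$ is infinite-dimensional and $2\le\dim H_2<\infty$, Theorems 1(a) and 3 bound the region of possible orders from the two sides but do not determine it.
3. For constant $c_k$, Theorem 5 only places the critical exponent of $k^{-1}$ between $1/4$ and $1/2$.

## References

[1] J. M. Borwein and D. Noll, *Second order differentiability of convex functions in Banach spaces*, Trans. Amer. Math. Soc., 342 (1994), pp. 43–81.

[2] J. M. Borwein and D. Preiss, *A smooth variational principle with applications to subdifferentiability and to differentiability of convex functions*, Trans. Amer. Math. Soc., 303 (1987), pp. 517–527.

[3] M. Fabian, *Lipschitz smooth points of convex functions and isomorphic characterizations of Hilbert spaces*, Proc. London Math. Soc. (3), 51 (1985), pp. 113–126.

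[4] O. Güler, *On the convergence of the proximal point algorithm for convex minimization*, SIAM J. Control Optim., 29 (1991), pp. 403–419.

[5] P. Kenderov and R. Robert, *Nouveaux résultats génériques sur les opérateurs monotones dans les espaces de Banach*, C. R. Acad. Sci. Paris, 282 (1976), pp. 845–847.

[6] G. Li and B. S. Mordukhovich, *Hölder metric subregularity with applications to proximal point method*, SIAM J. Optim., 22 (2012), pp. 1655–1684.

[7] P.-L. Lions and J.-C. Rochet, *Hopf formula and multitime Hamilton–Jacobi equations*, Proc. Amer. Math. Soc., 96 (1986), pp. 79–84.

[8] F. J. Luque, *Asymptotic convergence analysis of the proximal point algorithm*, SIAM J. Control Optim., 22 (1984), pp. 277–293.

[9] F. Mignot, *Contrôle dans les inéquations variationelles elliptiques*, J. Funct. Anal., 22 (1976), pp. 130–185.

[10] G. J. Minty, *Monotone (nonlinear) operators in Hilbert space*, Duke Math. J., 29 (1962), pp. 341–346.

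[11] E. T. Poulsen, *A simplex with dense extreme points*, Ann. Inst. Fourier, 11 (1961), pp. 83–87.

[12] R. T. Rockafellar, *Local boundedness of nonlinear, monotone operators*, Michigan Math. J., 16 (1969), pp. 397–407.

[13] ———, *Monotone operators associated with saddle-functions and minimax problems*, in Nonlinear Functional Analysis, Part 1, Proc. Sympos. Pure Math., vol. 18, Amer. Math. Soc., Providence, R.I., 1970.

[14] ———, *Monotone operators and the proximal point algorithm*, SIAM J. Control Optim., 14 (1976), pp. 877–898.

[15] ———, *Augmented Lagrangians and applications of the proximal point algorithm in convex programming*, Math. Oper. Res., 1 (1976), pp. 97–116.

[16] J. E. Spingarn and R. T. Rockafellar, *The generic nature of optimality conditions in nonlinear programming*, Math. Oper. Res., 4 (1979), pp. 425–430.

[17] Z. Wang, *Second-order differentiability of convex functions in infinite dimensions*, preprint, arXiv:2612.00623, 2026.
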